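# Near-optimal uncertainty principles for lowband signals on percolation graphs

Claude

*Autonomous unpublished manuscript*

***Abstract*—On a general connected graph, a signal with frequencies in $[0,\lambda]$ may occupy only about $\lambda^{-1/2}$ nodes. We prove much stronger bounds on the largest component of supercritical bond percolation on $(\mathbb Z/n\mathbb Z)^d$, $d\ge2$. Let $N$ be its size. For some constants $c,K>0$, three statements hold with probability tending to one. Every nonzero combination of the first $N^c$ Laplacian eigenvectors has at most $N^{1-c}$ zeros. For every $k$, a combination of the first $k$ eigenvectors is determined by its values on any ball of radius $k^{1/d}(\log n)^K$. For $d=2$, every eigenvector with eigenvalue below $(\log n)^{-K}$ has $O(N/\log N)$ zeros, although eigenvectors supported on $O(\log n)$ nodes occur at eigenvalues of order $(\log n)^{-2}$. In the band of the first statement, the sparse-lowband decomposition is therefore unique up to $(1/2-o(1))N$ corrupted nodes.**

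***Index Terms*—graph signal processing, uncertainty principle, lowband graph signals, percolation, unique continuation**

## I. Introduction

Discrete uncertainty principles forbid a signal and its transform from both being sparse. For the Fourier transform of length $N$, the product of the two support sizes is at least $N$ [1]. When $N$ is prime, their sum exceeds $N$ [2]. For a signal with $k$ frequencies, the first statement guarantees $N/k$ nonzero samples, while the second allows only $k-1$ zeros.

Graph uncertainty principles have been based on spread [3], energy concentration [4] and coherence [5]. Mazarguil, Oudre and Vayatis [6] found one that depends only on the cutoff frequency. On any connected graph, a nonzero signal $x$ with frequencies in $[0,\lambda]$, $\lambda<2$, and at least one zero satisfies

$$\|x\|_0\ \ge\ C(\lambda)=\frac12\Big(\frac{\pi}{\cos^{-1}(1-\lambda/2)}-1\Big)\sim\frac{\pi}{2\sqrt\lambda}.\tag{1}$$

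They derive a uniqueness criterion for removing impulsive noise, and suggest seeking sharper principles under stronger assumptions, with applications to interpolation. Their examples are irregular graphs that look Euclidean at large scales. We ask how sparse a lowband signal can really be on such a graph. Two lines of work bear on this question.

The first uses the energy inequality $x^*Lx\le\lambda\|x\|_2^2$. It gives (1) and the sampling theorems of [7], [8]. Since bump functions also satisfy this inequality, it cannot exclude localized signals.

The second is unique continuation. On a smooth compact manifold, eigenfunctions and their finite sums are controlled by their values on any ball [9], [10], and smallness propagates from sets of positive measure [11]. There are analogues for regular grids [12] and periodic media [13]. For Bernoulli potentials on the full lattice, see [14] and the recent almost-full-support theorem for single eigenfunctions [15]. When edges are deleted at random, however, unique continuation fails, because finitely supported eigenvectors appear [16]. Rigidity theorems for harmonic functions on such graphs are proved in [17].

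Our contribution is to show that, on supercritical percolation graphs, unique continuation is restored below a polylogarithmically small frequency. We also obtain asymptotically optimal support bounds for signals with $N^c$ low frequencies and, in dimension two, for all eigenvectors below such a cutoff.

## II. Uncertainty principles on percolation graphs

### A. Notation and Background

Fix $d\ge2$ and $p\in(p_c,1)$, where $p_c$ is the bond percolation threshold of $\mathbb Z^d$. Keep each edge of the torus $(\mathbb Z/n\mathbb Z)^d$ independently with probability $p$. Let $\mathcal G=(V,E)$ be the largest component and $N=|V|$. This models a sensor grid with failed links.

The combinatorial Laplacian $L$ has eigenvalues $0=\lambda_1<\lambda_2\le\dots\le\lambda_N$. The space $\mathrm{PW}(\lambda)$ is spanned by the eigenvectors with eigenvalue at most $\lambda$. A signal is $k$-lowband if it is a combination of the first $k$ eigenvectors. Balls are Euclidean.

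We write $\Lambda=\log n$. Constants depend on $d$ and $p$, and $n$ is large. An event holds *with overwhelming probability* (w.o.p.) if its failure probability decays faster than every power of $n$. By Appendix A, w.o.p. $N\asymp n^d$ and

$$\lambda_k\le Ck^{2/d}n^{-2}\qquad\text{for }k\le n^d\Lambda^{-C}.\tag{2}$$

### B. Demotivating example: sparse eigenvectors survive randomness

***Proposition 1:*** W.o.p., for every integer $1\le s\le c\Lambda$, the graph $\mathcal G$ has an eigenvector with $2s$ nonzero entries and eigenvalue $2-2\cos\frac{\pi}{2s+1}$.

*Proof:* Require the segment $\{je_1:|j|\le s\}$ and the edge $\{0,e_2\}$ to be kept, and all other edges touching the segment to be deleted. Require also that $e_2$ be joined, within $\{y_2\ge1\}$, to at least $\Lambda^{3d}$ nodes. Half-spaces percolate for $p>p_c$ [19, Ch. 7], so this event has probability at least $e^{-Cs}\ge1/n$. It has $n^{3/2}$ independent translates, so one occurs w.o.p. That translate lies in $\mathcal G$ by Lemma 1(i). Take $x(je_1)=\sin\frac{\pi j}{2s+1}$ on the segment and $x=0$ elsewhere. ∎

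Thus (1) is sharp up to a constant on $\mathcal G$ when $C\Lambda^{-2}\le\lambda\le1$. Any substantial improvement must concern lower frequencies.

### C. Uncertainty principles

***Theorem 1 (Almost full support):*** There is $c>0$ such that, w.o.p., every nonzero $x\in\mathrm{PW}(n^{-2+c})$ satisfies

$$\|x\|_0\ \ge\ N-N^{1-c}.$$

In particular, this holds for all nonzero $k$-lowband signals with $k\le N^{c/3}$.

*Sketch of proof:* A Gaussian-weighted norm of the heat extension of $x$ is almost log-convex. This assigns to each cube a growth index that its subcubes inherit. Near a weighted maximum of $|x|$, the index halves. After repeated subdivision, almost all cubes are free of zeros. The complete proof is in Appendix B.

***Theorem 2 (Unique continuation from any ball):*** There is $K$ such that, w.o.p., for all $\lambda\ge0$, all $x\in\mathrm{PW}(\lambda)$ and all points $y$,

$$\|x\|_2\ \le\ e^{r}\max_{v\in V,\ |v-y|\le r}|x(v)|,\qquad r=(1+n\sqrt\lambda)\,\Lambda^K.\tag{3}$$

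In particular, for every $k$, a $k$-lowband signal is determined by its values on any ball of radius $k^{1/d}\Lambda^{K+1}$.

This radius is optimal up to the logarithmic factor, since fewer than $k$ samples never suffice.

*Sketch of proof:* With an exponential weight, the heat filter becomes a convolution plus a small random error. The symbol of the resulting equation vanishes only in codimension two. This allows the error to be removed scale by scale, giving a Carleman inequality. A maximization over complex times extends its use from eigenvectors to their sums. See Appendices C and D.

***Theorem 3 (Planar eigenvectors):*** Let $d=2$. There is $K$ such that, w.o.p., every eigenvector $x$ with eigenvalue at most $\Lambda^{-K}$ satisfies

$$\|x\|_0\ \ge\ (1-C/\Lambda)\,N.$$

Hence, for $d=2$, the smallest support of an eigenvector in $\mathrm{PW}(\lambda)$ jumps from $O(\log N)$ to $(1-o(1))N$ as $\lambda$ decreases from $C\Lambda^{-2}$ to $\Lambda^{-K}$.

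*Sketch of proof:* A Lipschitz envelope of $\log|x|$ is almost subharmonic at every scale. On a torus this forces its gradient to be small on average. The gradient is maximal wherever the envelope is not attained. See Appendix E.

## III. Optimality criterion for sparse-lowband decomposition

### A. The decomposition problem

As in [6], a $\lambda$-SLD of $x$ is a pair $(t,s)$ with $x=t+s$ and $s\in\mathrm{PW}(\lambda)$. It is optimal if $\|t\|_0$ is minimal. The criterion of [6] certifies uniqueness when $\|t\|_0<C(\lambda)/2$.

### B. Uniqueness of the decomposition

***Theorem 4:*** With $c$ as in Theorem 1 and $r$ as in (3), the following hold w.o.p.

1. If $\lambda\le n^{-2+c}$, any $\lambda$-SLD with $\|t\|_0<(N-N^{1-c})/2$ is the unique optimal one.
2. For any $\lambda$, suppose the torus is partitioned into blocks that each contain a ball of radius $r$. Then $x$ has at most one $\lambda$-SLD in which $t$ vanishes on more than half of the blocks.

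*Proof:* For two decompositions, $t_1-t_2\in\mathrm{PW}(\lambda)$. In the first case, a competitor with $\|t_2\|_0\le\|t_1\|_0$ gives $\|t_1-t_2\|_0<N-N^{1-c}$. In the second, $t_1-t_2$ vanishes on a block. Theorems 1 and 2 respectively give $t_1=t_2$. ∎

The fraction $1/2$ is optimal, as the indicator of half of the nodes shows. In the second case, $s$ is recovered in exact arithmetic by interpolating from each block and taking the majority.

## IV. Comparison of sparse graph uncertainty principles

Since $\mu\ge N^{-1/2}$ for any coherence $\mu$, the bound $1/(k\mu^2)$ discussed in [6] never exceeds $N/k$. For $n^{-2}\le\lambda\le\Lambda^{-K}$, tent functions show that no bound based only on the energy inequality can exceed $O(\lambda^{-d/2})$.

| Signals | Bound (1) | Limit of energy methods | This paper |
|---|---|---|---|
| $\mathrm{PW}(n^{-2+c})$ | $O(n^{1-c/2})$ | $O(N^{1-c/2})$ | $N-N^{1-c}$ |
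| Eigenvectors in $\mathrm{PW}(\Lambda^{-K})$, $d=2$ | $O(\Lambda^{K/2})$ | $O(\Lambda^{K})$ | $(1-C/\Lambda)N$ |

These comparisons are asymptotic. The constants are not explicit, and we make no claim for graphs of a given practical size.

## V. Conclusion

On percolation graphs, the general bound (1) has the right order for $C\Lambda^{-2}\le\lambda\le1$. Below a polylogarithmic cutoff, lowband signals instead satisfy unique continuation from nearly minimal balls. One natural statement remains unproved: almost full support for arbitrary $k$-lowband signals with $k$ between $N^{c/3}$ and $N\Lambda^{-K}$. Theorem 2 only shows that their supports meet every ball of the stated radius.

## Appendix A. Heat kernel estimates

Signals are extended by zero outside $V$ and periodically to $\mathbb Z^d$. The set $V$ is lifted likewise, and $L$ now denotes the Laplacian of all kept edges. Auxiliary letters are local to each appendix.

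Let $G_t(y)=(4\pi t)^{-d/2}e^{-|y|^2/4t}$, and let $\theta$ be the density of the infinite cluster of $\mathbb Z^d$. We divide $L$ and $\lambda$ by the effective diffusion constant, which affects only constants. Theorem 1 of [18], with $\delta=1/4$, then states that on the infinite cluster

$$|e^{-tL}(v,v')-\theta^{-1}G_t(v-v')|\le Ct^{-d/2-1/4}e^{-|v-v'|^2/Ct}$$

for $t\ge\max(\mathcal T(v'),C|v-v'|)$, where $\mathbb P(\mathcal T(v')\ge t)\le Ce^{-t^c/C}$.

The spectrum of $L$ lies in a fixed interval $[0,2b]$. Let $\mathsf T_j$ be the Chebyshev polynomials and $Y_t$ the rate-$b$ simple random walk on $\mathbb Z$. Carne's formula [20], in continuous time, is

$$P_t:=e^{-tL}=\mathbb E\,\mathsf T_{|Y_t|}(I-L/b),\qquad \mathbb Ee^{\beta|Y_t|}\le2e^{bt\beta^2}\quad(0\le\beta\le1).\tag{4}$$

***Lemma 1:*** There is $A_0$ such that, w.o.p.:

(i) $V$ equals the set $V'$ of nodes whose component has at least $\Lambda^{3d}$ nodes.

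(ii) Every lattice cube of side $a\in[\Lambda^{A_0/4},n]$ contains $(\theta+O(a^{-1/2}))a^d$ nodes of $V$.

(iii) For $\Lambda^{A_0}\le t\le n^2\Lambda^{-4}$ and $v,v'\in V$ at distance $\rho$,

$$|P_t(v,v')-\theta^{-1}G_t(v-v')|\le Ct^{-d/2-1/4}e^{-c\min(\rho^2/t,\ \rho)}.$$

*Proof:* We first prove (ii) and (iii) for $V'$. Membership in $V'$ depends only on edges within distance $\Lambda^{3d}$. Couple the configuration in a ball of radius $n/4$ with percolation on $\mathbb Z^d$. Finite clusters have exponentially decaying radius [19, Thms. 8.18, 8.21], so w.o.p. $V'$ agrees with the infinite cluster in the concentric ball of radius $n/8$. Hoeffding's inequality on sublattices of spacing $C\Lambda^{3d}$ gives (ii).

By (4), up to an error $e^{-c\Lambda^2}$, the column $P_t(\cdot,v')$ depends only on edges within distance $\Lambda\sqrt t+1$ of $v'$. So (iii) follows from [18] when $\rho\le\Lambda\sqrt t$. For larger $\rho$, use $P_t(v,v')\le\mathbb P(|Y_t|\ge\rho)$.

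Finally, (ii) and (iii) with $t=\Lambda^{A_0}$ show that $V'$ is connected, which gives (i). ∎

By (ii), tent functions of width $a\ge\Lambda^{A_0}$ have Rayleigh quotient $O(a^{-2})$. Taking $k$ separated tents proves (2).

Put $K_\tau(y)=\tau^de^{-2\tau|y|}$. For $t\asymp\tau^{-2}$, (iii) gives

$$P_t=\theta^{-1}G_t+O(\tau^{1/2}K_\tau)\quad\text{on }V\times V.\tag{5}$$

Applying (ii) with $a\asymp\tau^{-1/2}$ gives the quadrature rule

$$\Big|\theta^{-1}\sum_{v\in V}f(v)-\int f\Big|\le C\tau^{1/4}\int\sup_{B(y,1/\tau)}\big(|f|+|\nabla f|/\tau\big)\,dy.\tag{6}$$

## Appendix B. Proof of Theorem 1

We combine a discrete form of Poon's monotonicity formula [21] with a subdivision argument modeled on [11].

Let $x\in\mathrm{PW}(Cn^{-2+c_0})$, where $c_0\le1/200$ is chosen below. We may take $x$ real with $\|x\|_2=1$. Put $u(t)=e^{tL}x$, $m_0=n^{c_0}$ and $M=n^{1/100}$. Then $\|u(t)\|_2=e^{O(m_0)}$ for $|t|\le n^2$. For $0\le\sigma\le n^2$, define

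$$H_{y,\sigma}(s)=\sum_{v}G_s(v-y)\,u(s-\sigma,v)^2.$$

***Lemma 2:*** On $n\le s\le n^2/4$, the function $\log H_{y,\sigma}(s)$ is within $C$ of a convex function of $\log s$ with slopes in $[0,Cm_0]$. Moreover, $H_{y,\sigma}(s)\ge e^{-Cm_0\Lambda}$.

*Proof:* Take $y=0$, $s_0\in[n/2,n^2]$ and $\delta\in[1/M,3/M]$. Set

$$s_i=s_0e^{-i\delta},\qquad H_i=H_{0,\sigma}(s_i),\qquad \tau=(M/s_0)^{1/2},\qquad \eta=n^{-1/10}\ge\tau^{1/4}.$$

Let $f=u(s_0-\sigma)$, $g=\sum_vK_\tau(\cdot-v)|f(v)|$ and $U_i=\theta^{-1}\sum_vG_{s_0-s_i}(\cdot-v)f(v)$. For $i=1,2$, we have $|U_i|+|\nabla U_i|/\tau\le Cg$. By (5), $u(s_i-\sigma)=U_i+O(\eta g)$ on $V$.

In the ball of radius $2\sqrt{Ms_0}$, the weights $G_{s_i}$ are comparable and $\log G_{s_0}$ is $\tau$-Lipschitz. Points outside the ball of radius $\sqrt{Ms_0}$, and jumps longer than $\sqrt{Ms_0}$, contribute $O(e^{-cM})$. Hence $\int G_{s_i}g^2\le CH_0+e^{-cM}$, and (6) gives

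$$\theta^{-1}H_i=\int G_{s_i}U_i^2+O(\eta H_0+e^{-cM}).$$

Multiplying Gaussians gives the exact identity

$$\int G_{s_1}U_1^2=\theta^{-1}\sum_vG_{s_0}(v)f(v)\,U_2(e^{-\delta}v).$$

Apply Cauchy–Schwarz and (6), using $\int G_{s_0}U_2(e^{-\delta}\cdot)^2=\int G_{s_2}U_2^2$. Apply Cauchy–Schwarz also to the sum defining $U_1$. As long as $H_0\ge e^{-\sqrt M\Lambda^2}$, we obtain

$$H_1^2\le H_0H_2+C\eta H_0^2,\qquad H_1\le(1+C\eta)H_0.\tag{7}$$

Now use the grid $s_i=n^2e^{-i/M}$. On $[n^2/2,n^2]$ we have $H=n^{-d}e^{O(m_0)}$, so some ratio $H_{i+1}/H_i$ there is at least $e^{-Cm_0/M}$. By (7), later ratios decrease by at most $C\eta$ per step. There are at most $2M\Lambda$ steps, and $\eta M^2\Lambda^2\to0$. Induction therefore maintains $H_i\ge e^{-Cm_0\Lambda}$ and proves the claim on the grid.

The second inequality in (7), which always holds with an added term $e^{-cM}$, sandwiches the other values between nearby grid values. ∎

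***Lemma 3:*** If $n\le s\le n^2\Lambda^{-4}$ and $0\le\sigma\le s/16$, then $x(v)^2\le Ce^{|v-y|^2/s}H_{y,\sigma}(s)$ for all $v$ and $y$.

*Proof:* Let $t=s-\sigma$, $|\xi|\le\sqrt{M/s}$ and $T=(1-\epsilon)t/\lceil M\rceil$. By (5) and (6), on $V$,

$$P_Te^{\xi\cdot}\le(1+Cn^{-1/10})e^{T|\xi|^2}e^{\xi\cdot}.$$

Iterate this $\lceil M\rceil$ times. For the remaining time, Lemma 1(iii) gives

$$P_{\epsilon t}(w,v')\le C(\epsilon t)^{-d/2}e^{C\epsilon t|\xi|^2+\xi\cdot(w-v')}.$$

For a small fixed $\epsilon$, it follows that $P_t(v,v')\le Cs^{-d/2}e^{1.1s|\xi|^2-\xi\cdot(v'-v)}$. Hence $P_t(v,v')\le CG_{1.1s}(v-v')$ for $|v-v'|\le\sqrt{Ms}$. The remaining mass is $O(e^{-cM})$, which is negligible by Lemma 2.

Apply Cauchy–Schwarz to $x=P_tu(t)$. The inequality $|h+h'|^2\le\frac32|h|^2+3|h'|^2$ gives

$$\sum_{v'}G_{1.1s}(v-v')^2/G_s(v'-y)\le Ce^{|v-y|^2/s},$$

which completes the proof. ∎

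Let $Q$ be a cube of side $R\in[n^{2/3},n^{5/6}]$, and let $1\le m\le Cm_0$. We say that $Q$ *has index $m$* if

$$H_{y,s}(16s)\le e^mH_{y,s}(s)\qquad\text{for all }y\in Q,\ n\le s\le R^2/m.$$

This property passes to subcubes and to larger $m$.

***Lemma 4:*** There are integers $A$ and $m_*$ with the following property. Split a cube of index $m\ge m_*$ into $A^d$ equal subcubes. Then one of them has index $m/2$. If $m=m_*$, one of them contains no node of $V$ at which $x$ vanishes.

*Proof:* Let $y_0$ be the center. For a small constant $\epsilon$, put $s=\epsilon R^2/m$, $s_1=\epsilon s$ and $t=\epsilon s_1$. Let $v_1$ maximize $x(v)^2e^{-|v-y_0|^2/8s}$, and put $X=x(v_1)^2$.

The maximum is at least $cH_{y_0,s}(s)$, while Lemma 3 gives

$$x(v)^2\le Ce^{m+|v-y_0|^2/16s}H_{y_0,s}(s).$$

So $|v_1-y_0|^2\le Cms$, and $v_1\in Q$. Maximality also gives

$$x(v_1+h)^2\le X\exp\big(C\sqrt{m/s}\,|h|+|h|^2/8s\big).$$

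Hence $H_{v_1,s_1}(s_1)\le Ce^{C\epsilon m}X$. By convexity between $s_1$ and $16s_1$,

$$\sum_vG_{s_1+t'}(v-v_1)\,u(t',v)^2\le Ce^{C\epsilon m}X\qquad(0\le t'\le16t).\tag{8}$$

Let $|y-v_1|^2\le\epsilon mt$ and $n\le\sigma\le t/16$. Comparing Gaussians in (8) gives $H_{y,\sigma}(16t)\le C_\epsilon e^{C\epsilon m}X$. Lemma 3 gives $X\le Ce^{\epsilon m}H_{y,\sigma}(t)$. By convexity,

$$H_{y,\sigma}(16\sigma)\le C_\epsilon e^{C\epsilon m}H_{y,\sigma}(\sigma).$$

Choose $\epsilon$, and then $m_*$, so that this factor is at most $e^{m/2}$. Since $mt=\epsilon^3R^2$, the subcube containing $v_1$ has index $m/2$ when $A$ is large.

Now let $m=m_*$, and let $v\in V$ with $|v-v_1|\le\sqrt t$. For $|v'-v_1|\le t$, Lemma 1(iii) gives

$$|P_t(v,v')-P_t(v_1,v')|\le C\big(|v-v_1|/\sqrt t+t^{-1/4}\big)G_{Ct}(v'-v_1).$$

Farther nodes are negligible. We may assume $Ct\le s_1$. Then $x=P_tu(t)$ and (8) give

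$$|x(v)-x(v_1)|\le C'\big(|v-v_1|/\sqrt t+o(1)\big)\sqrt X,$$

with $C'$ independent of $A$. Enlarging $A$ proves the second claim. ∎

**Proof of Theorem 1.** Tile the torus by equal cubes of side between $n^{5/6}/2$ and $n^{5/6}$. Each has index $Cm_0$ by Lemma 2. Subdivide $J=\lfloor\Lambda/(7\log A)\rfloor$ times.

At each generation, a uniformly random point enters the subcube given by Lemma 4 with conditional probability $A^{-d}$. After $\log_2(Cm_0)+1$ such successes, it lies in a cube without zeros. Choose $c_0$ so that this number is at most $JA^{-d}/2$. By Chernoff's bound, the other final cubes fill a fraction at most $e^{-JA^{-d}/8}\le n^{-c}$ of the torus. Thus $x$ has at most $Cn^{d-c}$ zeros. Decreasing $c$ and using (2) finishes the proof. ∎

## Appendix C. A Carleman inequality

For $\xi\ne0$ and a real symmetric matrix $M$, put $\hat\xi=\xi/|\xi|$ and

$$\mathcal P(\xi,M)=\hat\xi^TM\hat\xi+\max_{e\perp\xi,\ |e|=1}e^TMe.$$

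We write $\|\cdot\|_B$ for the $\ell^2$ norm on $B$.

***Lemma 5:*** For each $a\ge1$ there is $A$ such that the following holds w.o.p., simultaneously for all parameters. Suppose that $z\in\mathbb C$ and

$$\tau=|\xi|\le\Lambda^{-A},\qquad \Lambda^A/\tau\le\ell\le n\Lambda^{-2},\qquad |z|\le\Lambda^{-A}\tau^2,$$

$$\|M\|\le\Lambda^a\ell^{-2},\qquad\mathcal P(\xi,M)\le-\ell^{-2}.$$

Take any lattice point as origin, and let $\phi(y)=\xi\cdot y+\frac12y^TMy$ and $B=B(0,\Lambda\ell)$. Then every signal $u$ on $V$ satisfies

$$\|e^{-\phi}u\|_B\le\frac{C\ell}{\tau}\|e^{-\phi}(L-z)u\|_{4B}+\frac C\Lambda\|e^{-\phi}u\|_{4B}.\tag{9}$$

The random event below depends only on $(\xi,z)$. It suffices to treat these parameters on a grid of mesh $n^{-10}$, because rounding changes the hypotheses and (9) negligibly. So we fix them.

A matrix $F$ has *range* $r$ if its entries vanish beyond distance $r$. Write $F^\phi=e^{-\phi}Fe^\phi$. Cutting space into boxes $Q$ of sides in $[r,2r]$ shows that, for $\beta$-Lipschitz $\phi$,

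$$\|F\|\le C\max_Q\|1_QF\|,\qquad\|[F,\phi]\|\le Cr\beta\|F\|,\qquad\|F^\phi-F\|\le Cr\beta e^{Cr\beta}\|F\|.\tag{10}$$

**Step 1: a convolution plus a small error.** Let $T=\tau^{-2}$. For $s\le T$, let $q_s(L)$ be the polynomial obtained by restricting (4) to $|Y_s|\le\Lambda/\tau$. It approximates $e^{-sL}$ within $e^{-c\Lambda^2}$. By (4) and (10), for $2\tau$-Lipschitz $\phi$ and $\beta$-Lipschitz $\kappa$,

$$\|q_s(L)^\phi\|\le C,\qquad\|[q_T(L),\kappa]^\phi\|\le C\beta/\tau.\tag{11}$$

Let $\Gamma$ be convolution by $G_T$, truncated at distance $\Lambda/\tau$. Let $S$ average over centered cubes of side about $\tau^{-1/2}$, and let $\Pi=1_{V'}$. Write $\approx$ for equality up to entries $O(\tau^{1/4}K_\tau)$. Lemma 1 gives

$$\Pi q_T(L)\Pi\approx\theta^{-1}\Pi\Gamma\Pi,\qquad S\Gamma\approx\Gamma,\qquad S\Pi\Gamma\approx\theta\Gamma\approx\Gamma\Pi S.$$

Define

$$\mathcal E=\Pi+\theta^{-1}(I-\Pi)S\Pi,\qquad\mathcal R=\Pi+\Pi S(I-\mathcal E),\qquad Z=\mathcal Eq_T(L)\mathcal R.$$

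Then $\mathcal E^2=\mathcal E$ and $\mathcal R\mathcal E=\Pi$, so $Z\mathcal E=\mathcal Eq_T(L)$ exactly. Substitution gives $\mathcal E\Gamma\approx\Gamma$, $\Gamma\mathcal E\approx\theta^{-1}\Gamma\Pi$ and $\Gamma\mathcal R\approx\theta\Gamma$. Hence $Z\approx\Gamma$.

Multiply the $(v,v')$ entry of $e^{-Tz}-Z$ by $e^{\xi\cdot(v'-v)}$. The result is a matrix $\gamma+Q_0$ on the torus, where $\gamma$ is the convolution obtained in the same way from $e^{-Tz}-\Gamma$. W.o.p., $\|Q_0\|\le C\tau^{1/4}$.

*In Steps 2 and 3, all lengths, including $\ell$, are multiplied by $\tau$, and $M$ is divided by $\tau^2$.* We identify a convolution $f\mapsto\sum_s\alpha(s)f(\cdot+s)$ with its symbol $\sum_s\alpha(s)e^{i\omega\cdot s}$.

Put $\varepsilon=\Lambda^{-a-10}$. For large $A$, Poisson summation shows that on $[-\pi/\tau,\pi/\tau]^d$ the symbol $\gamma$ is bounded in $C^2$ and is $\varepsilon$-close in $C^1$ to

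$$\gamma_*(\omega)=1-\exp(1-|\omega|^2+2i\,\omega\cdot\hat\xi).$$

The zero set of $\gamma_*$ is $\Sigma=\{|\omega|=1,\ \omega\perp\xi\}$. There, $\nabla\gamma_*=2\omega-2i\hat\xi$. Also, $|\gamma_*|\ge c\min(1,\operatorname{dist}(\omega,\Sigma))$.

**Step 2: removing the error scale by scale.** This iteration is in the spirit of the renormalization schemes of [22].

*A trace estimate.* Suppose $\|h-\gamma_*\|_{C^1}\le c$, $r\ge1$ and $\delta\ge1/n$. Put $\langle h\rangle=(|h|^2+\delta^2)^{1/2}$. If a convolution satisfies $|X|\le C\delta/\langle h\rangle$, then for boxes $Q$ of side $O(r)$,

$$\|X1_Q\|+\|1_QX\|\le Cr\delta\Lambda^{1/2}.\tag{12}$$

Indeed, near $\omega_0\in\Sigma$, the map $h$ is bi-Lipschitz on planes parallel to $\operatorname{span}(\omega_0,\xi)$. So $\{|h|\le s\}$ fills a fraction at most $C(rs)^2$ of any cube of side $1/r$. Summing over dyadic $s$, the mean of $|X|^2$ on such a cube is at most $Cr^2\delta^2\Lambda$. For $f$ supported in $Q$, the Sobolev inequality on each cube gives $\sum_{\rm cubes}r^{-d}\sup|\hat f|^2\le C\|\hat f\|^2$. This proves (12) on the infinite lattice. All ranges below are much smaller than the torus, so it applies there too.

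*Truncation.* Call a random matrix *$r$-local* if it is a translation-equivariant function of the edges, has range $r$, and its row $v$ depends only on edges within distance $r$ of $v$. Its mean is a convolution.

To *truncate* an $r$-local matrix $F$ at level $\alpha$, erase row $v$ whenever $\|1_{B(v,2\sqrt d\,r)}F\|>\alpha$. The result is $Cr$-local and, by (10), always has norm at most $C\alpha$. It equals $F$ when $\|F\|\le\alpha$.

*The recursion.* Let $r_j=C_1^{j+1}\Lambda$, with $C_1$ a large constant, and let $\delta_j=\Lambda/r_j$. We use only the $O(\Lambda)$ indices with $r_j\le\tau n/\Lambda$. Given $Q_j$, let $\tilde Q_j$ be its truncation at level $\varepsilon/r_j$, and set

$$\sigma_j=\mathbb E\tilde Q_j,\qquad V_j=\tilde Q_j-\sigma_j,\qquad h_j=\gamma+\sigma_0+\dots+\sigma_j.$$

By (10) and Bernstein's inequality, $|\sigma_j|\le C\varepsilon/r_j$ and $|\nabla\sigma_j|\le C\varepsilon$. Thus $\|h_j-\gamma_*\|_{C^1}\le C\Lambda\varepsilon$.

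Fix a Schwartz probability density $\Phi$ whose Fourier transform is supported in the unit ball. Let $f_j(w)=\bar w/\langle w\rangle^2$, with $\delta=\delta_j$. Define

$$g_j(\omega)=\int f_j\big(h_j(\omega-s/r_j)\big)\Phi(s)\,ds,\qquad\chi_j=1-g_jh_j.$$

Then $g_j$ has range $r_j$, and $|g_j|\le1/\delta_j$. The inequality $|f_j(w)-f_j(w')|\le|w-w'|/(\langle w\rangle\langle w'\rangle)$ gives $|g_j-f_j(h_j)|\le C/(r_j\langle h_j\rangle^2)$. Hence

$$|\chi_j|\le(1+C/\Lambda)\,\delta_j/\langle h_j\rangle.\tag{13}$$

Finally, set $W_0=V_0$ and $W_j=\chi_{j-1}W_{j-1}\chi_{j-1}+V_j$, and define

$$Q_{j+1}=-W_jg_jW_j-W_j\chi_jg_jW_j\chi_j+W_jg_jW_jg_jW_j\chi_j.$$

For large $C_1$, the matrices $\tilde Q_j$ and $W_j$ are $r_j$-local. Expanding gives the identity

$$(I-W_jg_j)(h_j+W_j)(I-g_jW_j\chi_j)=h_j+\chi_jW_j\chi_j+Q_{j+1}.\tag{14}$$

*Concentration.* We have $W_j=\sum_{i\le j}XV_iX$, where $X=X_{ij}=\chi_i\cdots\chi_{j-1}$ is deterministic. For $i<j$, (13) shows that $\|X\|\le C$ and that (12) applies with $\delta=\delta_{j-1}$.

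Write $XV_iX=\sum_QY_Q$, where $Y_Q=X1_QV_i1_{Q^+}X$. Here $Q$ runs over boxes of side about $r_i$, and $Q^+$ is the $r_i$-neighborhood of $Q$. These centered matrices split into $C$ families of independent matrices. They satisfy

$$Y_QY_Q^*\preceq s^2X1_QX^*,\qquad Y_Q^*Y_Q\preceq s^2X^*1_{Q^+}X,\qquad s=C\varepsilon\delta_{j-1}\Lambda^{1/2}.$$

Each family of right-hand sides sums to at most $Cs^2I$. The matrix Hoeffding inequality [23, Thm. 1.3], applied to Hermitian dilations, gives $\|XV_iX\|\le C\Lambda s$ except with probability $Cn^de^{-\Lambda^2/8}$. Therefore, w.o.p., for all $j$,

$$\|W_j\|\le\Lambda^4\varepsilon/r_j,\qquad\|Q_{j+1}\|\le C\Lambda^7\varepsilon^2/r_j\le\varepsilon/r_{j+1}.$$

Also $\|Q_0\|\le\varepsilon/r_0$. So no truncation has any effect, and the right side of (14) is $h_{j+1}+W_{j+1}$. For every $J$, we conclude that

$$\mathcal A(\gamma+Q_0)\mathcal B=h_J+W_J,\tag{15}$$

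where $\mathcal A$ and $\mathcal B$ have range $Cr_J$ and are within $\Lambda^{-6}$ of $I$.

**Step 3: a positive commutator.** This is the classical argument of Carleman and Hörmander, arranged to use only one derivative of $h=h_J$.

Extend $\varphi=\frac12y^TMy$ from $4B$ to a $\beta$-Lipschitz function, with $\beta=4\Lambda^{a+1}/\ell$. Choose $J$ with $r_J\asymp1/\beta$. We claim that

$$\|f\|\le C\ell\,\|(\gamma+Q_0)^\varphi f\|\qquad\text{for }f\text{ supported in }3B.\tag{16}$$

Put $\tilde f=\sum_{0\le i\le\Lambda}(I-\mathcal B^\varphi)^if$. It is supported in $3.5B$, has norm comparable to $\|f\|$, and satisfies $\|\mathcal B^\varphi\tilde f-f\|\le n^{-2}\|f\|$. By (10),

$$\|W_J^\varphi\|+\sum_{j\le J}\|\sigma_j^\varphi-\sigma_j\|=o(1/\ell).$$

In the kernel of $\gamma^\varphi$, expand

$$e^{\varphi(y+s)-\varphi(y)}=1+s^TM(y+s)+O(\beta^2|s|^2).$$

Note that $\beta^2=o(1/\ell)$, since $\ell\ge\Lambda^A$. Let $F$ be the Fourier transform of $\tilde f$, normalized so that $\|F\|=1$. Then $\|\nabla F\|\le4\Lambda\ell$. By (15), the claim reduces to

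$$\|(h+D)F\|\ge1/\ell,\qquad D=\nu\cdot\nabla,\quad\nu=M\nabla\gamma.$$

Suppose this fails. Then $\|hF\|\le C\beta$. With $\bar D=\bar\nu\cdot\nabla$, integration by parts gives

$$\|(h+D)F\|^2-\|(\bar h-\bar D)F\|^2=\|DF\|^2-\|\bar DF\|^2-2\operatorname{Re}\int(\nu\cdot\nabla\bar h+\bar h\operatorname{div}\nu)|F|^2.$$

The difference $\|DF\|^2-\|\bar DF\|^2$ has antisymmetric coefficients. Another integration by parts bounds it by $C\|M\|^2\|\nabla F\|=o(\ell^{-2})$. The divergence term is $O(\|M\|\beta)=o(\ell^{-2})$.

On $\Sigma$, we have $\nabla\gamma_*^TM\overline{\nabla\gamma_*}\le4\mathcal P(\xi,M)$. Hence, everywhere,

$$\operatorname{Re}(\nu\cdot\nabla\bar h)\le-4\ell^{-2}+C\|M\|(|h|+\Lambda\varepsilon).$$

It follows that $\|(h+D)F\|^2\ge(8-o(1))\ell^{-2}$. This contradiction proves (16).

**Step 4: return to the graph.** Restore the original units. Let $\kappa$ be a $(\Lambda\ell)^{-1}$-Lipschitz cutoff equal to $1$ on $B$ and to $0$ outside $2B$. Apply (16) to $f=e^{-\phi}\mathcal E\kappa u$. Since $Z\mathcal E=\mathcal Eq_T(L)$,

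$$\|e^{-\phi}u\|_B\le C\tau\ell\,\|e^{-\phi}(e^{-Tz}-q_T(L))\kappa u\|.$$

By (11), commuting $\kappa$ costs the last term of (9). Moreover,

$$e^{-Tz}-q_T(L)=\Big(\int_0^Te^{-(T-s)z}q_s(L)\,ds\Big)(L-z)+F',$$

where $F'$ has range $2\Lambda/\tau$ and norm at most $e^{-c\Lambda^2}$. By (10), $F'$ remains negligible after conjugation by $e^{\phi}$. By (11), the conjugated integral has norm at most $C\tau^{-2}$. This proves (9). ∎

## Appendix D. Proof of Theorem 2

For $\lambda>0$ and $x\in\mathrm{PW}(\lambda)$, define

$$w(v)=\sup_{t\in\mathbb C}\big(\log|e^{tL}x(v)|-2\lambda|t|\big).$$

***Lemma 6 (Maximum principle):*** For each $a\ge1$ there is $D$ such that the following holds w.o.p., simultaneously for all data. Let $\Omega^\circ\subset\Omega\subset\mathbb R^d$, with $\operatorname{diam}\Omega\le n\Lambda$. Let $\phi:\Omega\to\mathbb R$ and $m>0$, and let $R$ be a positive 1-Lipschitz function on $\Omega^\circ$. Assume that, for each $y\in\Omega^\circ$ and with $R=R(y)$:

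- $B(y,R)\subset\Omega$, and on this ball $\phi$ is $C^3$ with $|\nabla^j\phi|\le\Lambda^amR^{-j}$ for $j=1,2,3$;
- $|\nabla\phi(y)|\ge\Lambda^{-a}m/R$ and $\mathcal P(\nabla\phi(y),\nabla^2\phi(y))\le-\Lambda^{-a}m/R^2$;
- $\Lambda^D(1+R\sqrt\lambda)\le m\le\Lambda^{-D}R$.

Then, with maxima taken over nodes,

$$\max_\Omega(w-\phi)\le\max_{\Omega\setminus\Omega^\circ}(w-\phi)+\Lambda^{-a}m.$$

*Proof:* Put $\|f\|_*=\|e^{-\phi}f\|_\Omega$, $\alpha=\Lambda^{-a}m/2$ and $\psi(t)=(\alpha^2+4\lambda^2|t|^2)^{1/2}$. We may assume that $\|e^{tL}x\|_*$ is not identically zero. It is $O(e^{\lambda|t|})$, so $\log\|e^{tL}x\|_*^2-2\psi(t)$ attains its maximum at some $t_0\in\mathbb C$.

Let $u=e^{t_0L}x$ and $z=\langle Lu,u\rangle_*/\|u\|_*^2$. The first and second order conditions at $t_0$ give

$$|z|=2|\partial_t\psi|\le2\lambda,\qquad\frac{\|(L-z)u\|_*^2}{\|u\|_*^2}=\partial_t\bar\partial_t\log\|e^{tL}x\|_*^2\le\frac{4\lambda^2}{\alpha}.\tag{17}$$

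At each node $y\in\Omega^\circ$, apply Lemma 5 with exponent $2a$ and

$$\xi=\nabla\phi(y),\qquad M=\nabla^2\phi(y),\qquad \ell=R(\Lambda^a/m)^{1/2}.$$

Its hypotheses hold for large $D$. On $4B$, the cubic Taylor remainder of $\phi$ is $O(\Lambda^{3+5a/2}m^{-1/2})=o(1)$, so (9) holds for $\phi$ itself. Also,

$$\frac{\ell\lambda}{\tau\sqrt\alpha}\le\frac{C\Lambda^{2a}\lambda R^2}{m^2}=o(1).$$

By Vitali's lemma and the Lipschitz property of $R$, some of these balls $B$ cover the nodes of $\Omega^\circ$ while the balls $4B$ have bounded overlap. Summing the squares of (9) and using (17) gives $\|e^{-\phi}u\|_{\Omega^\circ}=o(1)\|u\|_*$.

Thus some node $v\in\Omega\setminus\Omega^\circ$ has $e^{-\phi(v)}|u(v)|\ge n^{-C}\|u\|_*$. The lemma follows from the maximality of $t_0$ and from $2\lambda|t|\le\psi(t)\le2\lambda|t|+\alpha$. ∎

**Proof of Theorem 2.** Take the center of the ball as origin. We may assume $\|x\|_2=1$ and $\lambda\ge n^{-2}$. Let $D$ be given by Lemma 6 for $a=2$, and set

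$$m=\Lambda^{D+1}(1+n\sqrt\lambda),\qquad\rho=\Lambda^{D+1}m.$$

If $\rho>dn$, the ball of radius $\rho$ covers the torus and the claim is trivial. Otherwise, take

$$\phi(y)=m\Big(3\log|y|-\frac{\log^2|y|}{2\Lambda}\Big),\qquad R(y)=|y|/2,$$

$$\Omega=\{\rho/4\le|y|\le60dn\},\qquad\Omega^\circ=\{\rho/2\le|y|\le40dn\}.$$

The radial derivative of $\phi$ lies between $m/|y|$ and $3m/|y|$, and $\mathcal P=-m/(\Lambda|y|^2)$. So Lemma 6 applies.

We have $w\le0$ everywhere. A maximizer of $|x|$ has a lift $v_1$ with $dn\le|v_1|\le4dn$ and $w(v_1)\ge-d\Lambda$. On the outer layer of $\Omega\setminus\Omega^\circ$, we have $\phi\ge\phi(v_1)+2m$. The node provided by Lemma 6 must therefore lie in the inner layer. Since $0\le\phi\le6m\Lambda$, there is $v$ with $|v|<\rho/2$ and $w(v)\ge-8m\Lambda$.

On the other hand, $e^{w(v)}\le\sup_j|L^jx(v)|/(2\lambda)^j$. Terms with $j>\rho/2$ are at most $2^{-\rho/2}<e^{-8m\Lambda}$. The other terms are at most $(Cn^2)^{\rho/2}\max_{B(0,\rho)}|x|$. Hence

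$$\max_{B(0,\rho)}|x|\ge e^{-C\rho\Lambda},$$

which gives (3) for large $K$.

The statement about $k$ follows from (2). Outside the range of (2), the stated ball covers the torus once $K$ is large. ∎

## Appendix E. Proof of Theorem 3

Here $d=2$, so $\mathcal P$ is the trace. Let $\tau=\Lambda^{-K_2}$ and $\lambda=\tau^4$. Let $x$ be an eigenvector with eigenvalue at most $\lambda$, which we may take real. Then $w=\log|x|$.

Multiply all lengths by $\tau$. Put $\mathfrak m(y)=\max_v|x(v)|e^{-|y-v|}$, and let $S_R$ average over circles of radius $R$.

***Lemma 7:*** There is $K_1\ge3$ such that, if $K_2\ge K_1$, then w.o.p. every such $x$ satisfies

$$\log\mathfrak m\le S_R\log\mathfrak m+R\Lambda^{-2}\qquad\text{for }\Lambda^{K_1}\le R\le\tau n.$$

*Proof:* Suppose this fails at the origin. Put $\vartheta=\Lambda^{-2}$ and $f(y)=R^{-1}\log\mathfrak m(Ry)$. The function $f$ is 1-Lipschitz, so its harmonic extension $f_0$ from the unit circle satisfies $|f-f_0|\le(1-|y|^2)^{1/2}$.

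Thus $f-f_0+\frac\vartheta2|y|^2$ attains its maximum at a point $y_1$ with $1-|y_1|\ge\vartheta^2/8$. Near $y_1$, $|\nabla^jf_0|\le C\vartheta^{-2j}$. Taylor's formula gives a quadratic $q$ with

$$q(0)=0,\qquad|\nabla q(0)|\le1,\qquad\Delta q=-\vartheta,\qquad\|\nabla^2q\|\le C\vartheta^{-4},$$

such that

$$f(y_1+h)-f(y_1)\le q(h)-\vartheta|h|^2/8\qquad\text{for }|h|\le\varrho:=\vartheta^8.$$

Let $v_1$ be a node attaining $\mathfrak m(Ry_1)$. Then $W(h)=R^{-1}\big(w(v_1+Rh)-w(v_1)\big)$ satisfies the same upper bound, and $W(0)=0$.

To avoid critical points of $q$, we use a device from [25]. In suitable coordinates, $\partial_1q=-\mu(h_1-h_*)$ with $\vartheta/2\le\mu\le C\vartheta^{-4}$. Let $\varepsilon=\vartheta^{10}$ and $q_\pm=q\mp\varepsilon(h_1-h_*)$, and put

$$\mathcal M=\max_{|h|\le\varrho}\big(W-\min(q_+,q_-)\big)\ge\varepsilon|h_*|.$$

By symmetry, assume $\mathcal M=\max(W-q_+)$. Let $\Omega$ be the disc $|h|\le\varrho$, and let

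$$\Omega^\circ=\{|h|\le\varrho/2,\ h_1-h_*\ge-\varepsilon/(2\mu)\}.$$

On $\Omega^\circ$, we have $|\partial_1q_+|\ge\varepsilon/2$. Where $|h|>\varrho/2$, we have $W-q_+\le\mathcal M-\vartheta^{17}/32+\vartheta^{18}$. On the rest of $\Omega\setminus\Omega^\circ$, we have $q_+-q_-\ge\varepsilon^2/\mu\ge c\vartheta^{24}$. Hence $W-q_+\le\mathcal M-\Lambda^{-50}$ on $\Omega\setminus\Omega^\circ$.

This contradicts Lemma 6, applied in the original units with $a=51$, $m=R$, $\phi=Rq_+$ and constant radius $\varrho R/(2\tau)$. Its hypotheses hold when $K_1=D+17$. ∎

**Small scales.** Put $\eta=\tau^{1/4}$ and $\epsilon=\eta^{1/3}$, and fix $K_2$ so that $\epsilon\le\Lambda^{-K_1-2}$. Let $U=\theta^{-1}\tau^2\sum_vG_1(\cdot-v)x(v)$. By (5),

$$|\nabla^jU|\le C_j\mathfrak m,\qquad |x-U|\le C\eta\,\mathfrak m\ \text{ on }V.\tag{18}$$

Replace $x$ by $U$ in the sum defining $U$, and use (6). This shows that $F=U-e^\Delta U$ and its first three derivatives are $O(\eta\mathfrak m)$. Now

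$$\Delta U=\Delta F-\mathcal K*F,\qquad \hat{\mathcal K}(\omega)=|\omega|^2/(e^{|\omega|^2}-1).$$

This multiplier is analytic for $|\operatorname{Im}\omega|<\sqrt\pi$, so $\mathcal K=O(e^{-3|y|/2})$. Therefore $|\Delta U|+|\nabla\Delta U|\le C\eta\mathfrak m$.

Adapting the function used by Dong [24], set

$$\Psi=(\partial U,\epsilon U)\in\mathbb C^2,\qquad\psi(y)=\max_{y'}\big(\log|\Psi(y')|-|y-y'|\big),$$

where $\partial=\frac12(\partial_1-i\partial_2)$. A node $v$ attaining $\mathfrak m(y)$ satisfies $\mathfrak m(v)=|x(v)|$. So (18) gives $\epsilon\mathfrak m/2\le e^\psi\le C\mathfrak m$.

On the contact set $\mathcal C=\{|\Psi|=e^\psi\}$, it follows that

$$|\Delta\Psi|+|\bar\partial\Psi|\le C\epsilon|\Psi|,\qquad g:=|\nabla\log|\Psi||\le1.$$

Consequently $|\partial\Psi|\ge(g-C\epsilon)|\Psi|$ there, and

$$\partial\bar\partial\log|\Psi|^2\ge\frac{|\partial\Psi|^2}{|\Psi|^2}-g^2-C\epsilon\ge-C\epsilon.$$

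A smooth function touching $\psi$ from above has a translate that, up to an additive constant, touches $\log|\Psi|$ from above at a point of $\mathcal C$. Thus $\Delta\psi\ge-C\epsilon$ in the viscosity sense, and $\psi-S_R\psi\le C\epsilon R^2$. Combining this with Lemma 7 and $|\psi-\log\mathfrak m|\le\Lambda$ gives

$$\psi-S_R\psi\le CR\min(\Lambda^{-2},\epsilon R)\qquad(0<R\le\tau n).\tag{19}$$

**Proof of Theorem 3.** Write $\operatorname{Av}$ for the mean over the continuous torus. The function $\psi-S_R\psi$ has mean zero and modulus at most $R$. So (19) gives

$$\operatorname{Av}(\psi-S_R\psi)^2\le CR^2\min(\Lambda^{-2},\epsilon R).$$

The multiplier of $I-S_R$ is bounded below when $R|\omega|\in[1/2,1]$. Summing over $R=2^{-i}\tau n$, $i\ge0$, and using Plancherel's identity,

$$\operatorname{Av}|\nabla\psi|^2\le C\sum_R\min(\Lambda^{-2},\epsilon R)\le C/\Lambda.$$

Outside $\mathcal C$, we have $|\nabla\psi|=1$ almost everywhere. Hence $\mathcal C$ covers all but a fraction $C/\Lambda$ of the torus.

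Let $\mathcal Z$ be the set of $y\in\mathcal C$ that lie in the lattice cell of a node of $V$ at which $x$ vanishes. At such a point, (18) gives $|U(y)|\le C\epsilon^2|\Psi(y)|$, so $|\nabla U(y)|\asymp|\Psi(y)|$. On $B(y,c\epsilon)$, we have $|\nabla^2U|\le C|\Psi(y)|/\epsilon$. The derivative of $U$ in the direction of $\nabla U(y)$ therefore stays above $|\nabla U(y)|/2$ on this disc.

Within the disc, each line in that direction meets $\mathcal Z$ in length $O(\epsilon^2)$. Covering $\mathcal Z$ by such discs with bounded overlap shows that it fills a fraction $O(\epsilon)$ of the torus.

The cells of the zeros of $x$ lie in the union of $\mathcal Z$ and the complement of $\mathcal C$. So $x$ has at most $Cn^2(\epsilon+1/\Lambda)\le CN/\Lambda$ zeros. Taking $K=4K_2+1$ completes the proof. ∎
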